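# How Much Does Sparsity Help in Learning the Graph for Semi-supervised Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor graphs make graph-based semi-supervised learning faster, and one may hope that they also need far fewer problem instances to tune. Sharma and Jones (2023) state that tuning the Gaussian bandwidth for mincut labeling, with $n$ points and at most $K$ neighbors per point, has pseudo-dimension $O(K+\log n)$. We show that this bound is false, already for $K=3$, and we determine how much of it can be recovered.

In general metrics the correct order is $\sqrt{nK}$. In any fixed dimension the additive form survives with $\sqrt n$ in place of $\log n$: we prove an upper bound of $O((K+\sqrt n)\log n)$ for arbitrary point sets. Our main construction shows that the term $K$ is nearly necessary too. It gives a lower bound of $K^{1-O(1/D)}$ in $\mathbb R^D$. In particular, complete Gaussian graphs have pseudo-dimension $\Omega(n^{2/3})$ in $\mathbb R^7$, and the exponent tends to one as the dimension grows.

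## 1 Introduction

Labels are expensive in many applications of machine learning, while unlabeled examples are plentiful. Graph-based methods use the latter by joining similar examples and seeking a labeling that cuts little weight (Blum and Chawla, 2001). The outcome depends heavily on the graph. Balcan and Sharma (2021) proposed learning the graph from past instances, and showed that the bandwidth of a complete Gaussian graph has pseudo-dimension $\Theta(n)$. Sharma and Jones (2023, Theorem 4.1) then stated a bound of $O(K+\log n)$ for mutual nearest-neighbor graphs, which would be an exponential saving.

In this work we show that the saving is only polynomial, and that its size depends on the geometry of the data. For $3\le K<n$ we prove the following bounds on the pseudo-dimension.

| Data | Lower bound | Upper bound |
|---|---|---|
| Any metric | $\Omega(\sqrt{nK})$ | $O(\sqrt{nK})$ |
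| $\mathbb R^D$, fixed $D\ge3$ | $\Omega\big(\sqrt n+K^{1-1/\lfloor (D-1)/2\rfloor}\big)$ | $O((\sqrt n+K)\log n)$ |

The lower bounds also apply to the number of instances that any learner needs.

### 1.1 Main Contributions

- (Section 4) We give a counterexample to the $O(K+\log n)$ bound, and a lower bound of $\Omega(\sqrt{nK})$ for every $K\ge3$.
- (Section 5) We prove the lower bound $K^{1-O(1/D)}$ in $\mathbb R^D$, using six labeled points. So no bound of the form $\tilde O(\sqrt n+K^{0.99})$ holds in all fixed dimensions. The construction cancels unwanted weights exactly, with each added point serving a whole block of others.
- (Section 6) We prove the upper bounds. The one in fixed dimension places no restriction on the bandwidth or on the ratio of the largest distance to the smallest. For $K\le\sqrt n$ it is tight up to a factor $\log n$.

### 1.2 Related Work

**Data-driven semi-supervised learning.** The closest earlier result is the $\Omega(n)$ bound of Balcan and Sharma (2021). It uses complete graphs and prescribes the distances pair by pair, with no restriction on dimension. We borrow its idea of complementary pairs of nodes, each pair switching about twice as often as the previous one. Other labeling algorithms are studied by Balcan, Nguyen and Sharma (2024) and by Du, Huang and Sharma (2025). Sharma (2026, Appendix E.4) shows that the minimum cut changes polynomially often in expectation when the distances are independent with bounded densities. Our results concern the worst case.

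**Parametric cuts.** For capacities linear in a parameter, Carstensen (1983) built networks whose number of breakpoints is exponential in the square root of their size; see also Mulmuley (1999). Section 4 realizes this phenomenon in nearest-neighbor graphs. Our upper bounds use the idea of Tardos (1985) that coarse information about costs can fix a constraint, together with a halving potential in the spirit of Littlestone (1988).

**Geometric graphs.** Nearest-neighbor graphs in $\mathbb R^D$ have separators of size $O(K^{1/D}n^{1-1/D})$ (Miller et al., 1997). Dynamic programming over these leads to the exponent $1-1/D$ in $n$, where we obtain $1/2$. The cancellation in Section 5 resembles the classical method of images.

## 2 Notation and Formal Setup

An instance consists of $n$ points with a metric $d$, binary labels on a subset $L$, and target labels on the remaining set $U$.

**Definition 1.** The graph $G(k,\sigma)$ joins $u$ and $v$ if each is among the $k$ nearest neighbors of the other. The edge has weight $w(u,v)=t^{d(u,v)^2}$, where $t=e^{-1/\sigma^2}$. Ties among neighbors are broken independently of $\sigma$. Taking $k=n-1$ gives the complete graph.

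A *minimum cut* is a labeling $f\in\{0,1\}^{L\cup U}$ that extends the given labels and minimizes $c_\sigma(f)=\sum_{uv}w(u,v)|f_u-f_v|$. We call $2f_u-1$ the *spin* of $u$. Checking one edge at a time gives

$$c_\sigma(f)+c_\sigma(g)=c_\sigma(f\wedge g)+c_\sigma(f\vee g)+2W, \tag{1}$$

where $W$ is the total weight of the edges that $f$ and $g$ cut in opposite directions. Hence there is a pointwise least minimum cut $f^\sigma$, which we take as the prediction. Our lower bounds hold for any tie-breaking rule.

The loss is the fraction of $U$ predicted wrongly. Let $\mathcal H_{n,K}$ be the class of loss functions indexed by $k\le K$ and $\sigma>0$. Let $\mathcal H^D_{n,K}$ be its restriction to Euclidean instances in $\mathbb R^D$.

**Definition 2.** The pseudo-dimension $\mathrm{Pdim}(\mathcal H)$ is the largest $b$ for which there are $b$ instances, each with a threshold, on which $\mathcal H$ realizes all $2^b$ patterns of losses above and below the thresholds.

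Logarithms are in base 2.

## 3 Counters from Minimum Cuts

All our lower bounds make the minimum cut read $b$ bits out of the bandwidth.

**Definition 3.** A *counter of length $b$* consists of $b$ partially labeled $n$-point metric spaces and a bandwidth $\sigma_z$ for each $z\in\{\pm1\}^b$. The $i$-th space has a set of at least $3n/4$ unlabeled points, called its *tail*. Every minimum cut of its graph $G(K,\sigma_z)$ must give the whole tail spin $z_i$.

**Lemma 3.1.** *A counter of length $b$ implies pseudo-dimension at least $b$. For small enough $\epsilon$ and $\delta$, it also implies that $\Omega(b/\epsilon^2)$ instances are needed to learn parameters of excess expected loss at most $\epsilon$ with probability $1-\delta$.*

*Proof.* Set all targets to 1. At $\sigma_z$, the $i$-th loss is at most $1/4$ if $z_i=1$ and at least $3/4$ otherwise. This proves the first claim.

Agnostically learning all classifiers on $b$ points takes $\Omega(b/\epsilon^2)$ examples (Anthony and Bartlett, 1999, Theorem 5.2). Turn an example $(i,y)$ into the $i$-th space, with target spin $y$ on the tail and fair coin flips elsewhere. Let $\eta_i=\mathbb E[y\mid i]$, and let $\phi_i\ge3/4$ be the tail's share of $U$.

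If some parameters give the $i$-th tail mean spin $\mu_i$, their expected loss is $\frac12-\frac12\mathbb E[\phi_i\eta_i\mu_i]$. Since every sign pattern is attained, their excess loss is $\frac12\mathbb E[\phi_i(|\eta_i|-\eta_i\mu_i)]$. The classifier $i\mapsto\operatorname{sign}\mu_i$ has excess error at most $8/3$ times this. ∎

We will determine minimum cuts one set at a time. Call $C\subseteq U$ *rigid* if it is connected by edges that are each heavier than the total weight leaving $C$. Single vertices are rigid.

**Lemma 3.2.** *Let $C$ be rigid. Suppose all minimum cuts give the same spins $s_v$ to a set $S$ disjoint from $C$, and define the* pull *of $S$ on $C$ as $\sum_{u\in C,v\in S}w(u,v)s_v$. If its absolute value exceeds the total weight from $C$ to vertices outside $C\cup S$, then every minimum cut gives $C$ the sign of the pull.*

*Proof.* If $C$ is not constant, making it constant lowers the cost. If it is constant with the wrong sign, flipping it lowers the cost. ∎

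**Lemma 3.3.** *For every $z\in\{\pm1\}^b$ there is $t_z\in[1/4,2/3]$ such that the numbers*

$$\pi_i=t_z-2t_z^2-\sum_{j<i}z_jt_z^{5j}$$

*satisfy $z_i\pi_i>0$ for $i\le b$, and $\pi_{b+1}=0$.*

*Proof.* At $t=1/4$ and $t=2/3$, the function $t-2t^2$ equals $1/8$ and $-2/9$, while $\sum_{j\ge1}t^{5j}$ equals $1/1023$ and $32/211$. By the intermediate value theorem, some $t_z$ gives $\pi_{b+1}=0$. Then $\pi_i=\sum_{j=i}^bz_jt_z^{5j}$, and the first term outweighs the rest. ∎

Below, $\sigma_z$ is the bandwidth with $t=t_z$. Each construction has a scale $R$. Asymptotic notation within the constructions refers to $R\to\infty$ with everything else fixed. There are finitely many $z$ and finitely many spaces, so one large $R$ serves them all.

## 4 Lower Bounds for Sparse Graph Families

**Theorem 4.1.** *For $3\le K<n$ there is a counter of length $\lfloor\sqrt{n(K-2)}/100\rfloor$. There is also one of length $\lfloor\sqrt n/9\rfloor$ in $\mathbb R^3$.*

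*Proof.* For each $i\le b$ and sign $\varepsilon$, take a *wire* $P_i^\varepsilon$: a path of unlabeled points at consecutive distance $3R$. We designate certain other pairs as *links*.

- Each wire $P_i^\varepsilon$ has three labeled points of its own. One has spin $\varepsilon$ and is linked to the wire at squared distance $16R^2+Ri+1$. The other two have spin $-\varepsilon$ and are linked at squared distance $16R^2+Ri+2$.
- For all $i,j$, one link joins $P_i^+$ to $P_j^-$. Its squared length is $16R^2+R\max(i,j)+5\min(i,j)$ if $i\ne j$, and $16R^2+R(b+1)$ if $i=j$.

Give each wire $\lceil(b+3)/(K-2)\rceil$ points, with at most $K-2$ links at each point. This uses at most $2b^2/(K-2)+14b\le n/4$ points. In the $i$-th space, the remaining points extend $P_i^+$ and form the tail. Put all other pairs at distance $5R$. All distances lie in $[3R,5R]$, so this is a metric.

Each point has at most $K$ others within distance $4.5R$. Therefore all links and all consecutive pairs on wires are edges, and every wire is rigid.

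Suppose that for all $j<i$, each $P_j^\varepsilon$ has spin $\varepsilon z_j$ at $\sigma_z$. The labeled points and these wires pull on $P_i^\varepsilon$ by

$$t_z^{16R^2+Ri}\,(\varepsilon\pi_i+o(1)).$$

All other edges leaving $P_i^\varepsilon$ have total weight $o(t_z^{16R^2+Ri})$. By Lemmas 3.2 and 3.3 the wire has spin $\varepsilon z_i$, which completes the induction.

In $\mathbb R^3$, let $P_i^+$ consist of the points $R(3a,6i,0)$ and let $P_j^-$ consist of the points $R(6j,3a,4)$, for $2\le a\le2b+6$. Put their labeled points at $R(6(b+c),6i,4)$ and $R(6j,6(b+c),0)$ respectively, for $c=1,2,3$. This uses at most $20b^2\le n/4$ points. The tail continues $P_i^+$ through $a=1,0,-1,\dots$.

The links are exactly the vertically aligned pairs, and they are disjoint. Raise each upper endpoint by $O(1)$ to obtain the required length. Wire edges then have length $3R+O(1)$, and all remaining pairs are at distance at least $5R-O(1)$. The same induction applies. ∎

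**Remark 1.** The proof in Sharma and Jones (2023) assumes that a bandwidth at which $u$ changes label solves an equation in the weights at $u$ alone. When a set of vertices changes label together, the equation involves every edge leaving the set. Our wires are such sets.

**Remark 2.** Three neighbors are necessary. For $K\le2$ the components are paths and cycles. Each maximal unlabeled stretch is either left uncut or cut at a longest edge, so the prediction does not depend on $\sigma$.

## 5 Nearly Linear Lower Bounds in Fixed Dimension

The Euclidean counter above spends a point on every pair of bits, which limits it to length $\sqrt n$. We now let a single point, called a *head*, read all earlier bits.

A fixed dimension has no room for many heads at comparable distances from each other and from what they read. We therefore place them at rapidly growing distances from the origin. The edges between heads then overwhelm the signal, and we cancel them with *decoys* of opposite spin. The key is to arrange the heads so that one decoy works for many of them.

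**Theorem 5.1.** *Let $m\ge1$ and $T\ge2$ be integers with $50mT^{m+1}\le K<n$. There is a counter of length $T^m-1$ in $\mathbb R^{2m+3}$ with six labeled points. Hence, for fixed $m$,*

$$\mathrm{Pdim}(\mathcal H^{2m+3}_{n,K})=\Omega\big(K^{m/(m+1)}\big).$$

Taking $T=2$ also gives $\Omega(K/\log K)$ in dimension $O(\log K)$.

Put $b=T^m$. For $1\le s\le m$, split $\{1,\dots,b\}$ into $T^s$ consecutive runs of equal length, called *$s$-blocks*. For each $j$, base-$T$ expansion partitions $\{j+1,\dots,b\}$ into a family $\mathcal B_j$ of at most $m(T-1)$ blocks.

**Lemma 5.2.** *There are unit vectors $x_1,\dots,x_b\in\mathbb R^{m+1}$ with the following property. For every block $B$, some affine function $\alpha_B+\beta_B\cdot x$ vanishes at $x_i$ for $i\in B$ and is at most $-1$ at every other $x_i$.*

*Proof.* It suffices to make every block the vertex set of a face of the convex hull. For $m=1$, take $T$ points on a circle. For larger $m$, take $T$ disjoint closed caps on the sphere. On the boundary of each, place a similar copy of the configuration for $m-1$. These copies are the 1-blocks.

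The hyperplane through a cap's boundary has all other copies strictly on one side, so each 1-block is a face. Smaller blocks are faces of faces, and hence faces. ∎

*Proof of Theorem 5.1.* Write points as $(c,h)$, with $c\in\mathbb R\times\mathbb R\times\mathbb R^{m+1}\times\mathbb R^{m-1}$ and *height* $h\in\mathbb R$. We identify $c$ with $(c,0)$. Set $\rho_i=R^{5i}$ and $H_i=R^2\rho_i$.

**Heads.** Define

$$p_i^+=(2\rho_i,\,0,\,\rho_ix_i,\,y_i),\qquad p_i^-=(0,\,2\rho_i,\,\rho_ix_i,\,y_i).$$

Here the $s$-th coordinate of $y_i$ is $\rho_a/R$, where $a$ is the first index of the $s$-block containing $i$. Both heads have the same norm $r_i$, and

$$r_i^2=(5+o(1))\rho_i^2,\qquad \|p_i^+-p_i^-\|^2=8\rho_i^2 .$$

For a block $B$ and a sign $\varepsilon$, let $B^\varepsilon=\{p_i^\varepsilon:i\in B\}$. This set has two properties.

1. Some vector $\nu$, independent of $R$, satisfies $\nu\cdot p=0$ on $B^\varepsilon$ and $\nu\cdot p\le-\rho_i$ at every other head $p=p_i^\pm$. For $\varepsilon=+$, take $\nu=(\alpha_B/2,(\alpha_B-1)/2,\beta_B,0)$. For $\varepsilon=-$, swap the first two entries.
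2. Some coordinate vector $e$ satisfies $e\cdot p=Y$ on $B^\varepsilon$, for a number $Y\ge\rho_{\min B}/R$. For an $s$-block with $s<m$, use the $s$-th coordinate of $y_i$. For a singleton, use the coordinate equal to $2\rho_i$ among the first two.

**Decoys.** Let $j<\min B$, and let $u=(c,h_0)$ satisfy $\|c\|=O(\rho_j)$ and $|h_0|\le H_j$. Put

$$v=R\rho_j\,\nu+\frac{2H_j^2-h_0^2}{2Y}\,e,\qquad h=\sqrt{2H_j^2-2v\cdot c-\|v\|^2}.$$

Since $Y\ge R^4\rho_j$, the coefficient of $e$ lies in $[0,\rho_j]$. Thus $\|v\|=O(R\rho_j)=o(H_j)$ and $h=(\sqrt2+o(1))H_j$. We call either point $q=(c+v,\pm h)$ a *stage-$j$ decoy of $u$ for $B^\varepsilon$*.

Expanding the square shows that every head $p$ satisfies

$$\|p-q\|^2=\|p-c\|^2-2v\cdot p+2H_j^2 .$$

On $B^\varepsilon$ we have $2v\cdot p=2H_j^2-h_0^2$, so

$$\|p-q\|=\|p-u\|\qquad\text{for all }p\in B^\varepsilon. \tag{2}$$

At any other head $p$ of index $i>j$, property 1 gives

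$$\|p-q\|^2\ge r_i^2+2R\rho_i\rho_j-O(\rho_i\rho_j)\ge r_i^2+R. \tag{3}$$

So the decoy imitates $u$ on $B^\varepsilon$ at every bandwidth, and it is negligible at the other later heads.

**The spaces.** Let $e_1,e_2$ be the first two coordinate vectors. Give spin $+1$ to the three points $(-e_2,0)$ and $(-e_1,\pm1)$. Give spin $-1$ to the three points $(-e_1,0)$ and $(-e_2,\pm1)$. All other points are unlabeled.

*Stage $j$* consists of the heads $p_j^\pm$ and two clusters $S_j^\pm$. The cluster $S_j^\varepsilon$ contains the *hub* $(p_j^\varepsilon,\varepsilon H_j)$ and those stage-$j$ decoys whose height has sign $\varepsilon$. For each $B\in\mathcal B_j$ and each sign $\varepsilon$, we include five decoys for $B^\varepsilon$:

- for each sign $\eta$, a decoy of $p_j^\eta$ and a decoy of the hub of $S_j^\eta$, both placed in $S_j^{-\eta}$;
- a decoy of the location $(0,\sqrt{5j})$, placed in $S_j^{-\varepsilon}$.

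In space number $i^*\le b-1$, we also add to $S_{i^*}^+$ a decoy of the origin for $\{p_b^+\}$.

These points are distinct for large $R$. Indeed, different sets $B^\varepsilon$ have different vectors $\nu$, and decoys in one cluster for the same set differ along $e$ or in the $\mathbb R^{m+1}$ part. Call the points so far the *core*. Its size is at most

$$7+b\,(4+10m(T-1))\le10mT^{m+1}\le K/5 .$$

The remaining points form the tail $(p_b^+,(1+a/2)H_b)$, $a=1,2,\dots$, which we include in $S_b^+$.

The core has diameter $(2+o(1))H_b$, and at most four tail points lie within that distance of it. Therefore $G(K,\sigma)$ contains every pair of core points. It also contains the path from the hub of $S_b^+$ along the tail.

**Each cluster copies its head.** The cluster $S_j^\varepsilon$ is connected by edges of length at most $H_j/2$. Its hub is at squared distance $H_j^2$ from $p_j^\varepsilon$. Every other pair leaving the cluster has squared distance at least $H_j^2+\rho_j^2$:

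- from the hub to $p_j^{-\varepsilon}$, it is $H_j^2+8\rho_j^2$;
- from the hub to a labeled point or an earlier stage, it is at least $H_j^2+r_j^2-O(H_jH_{j-1})$, and $H_jH_{j-1}=\rho_j^2/R$;
- in all other cases it is at least $(2-o(1))H_j^2$, either by comparing heights or because later stages have norm at least $\rho_{j+1}$.

So the cluster is rigid. Once the spin of $p_j^\varepsilon$ is determined, Lemma 3.2 gives $S_j^\varepsilon$ the same spin.

**Each head reads one bit.** Fix $z\in\{\pm1\}^{b-1}$ and let $t=t_z$. Suppose that $p_j^\eta$ and $S_j^\eta$ have spin $\eta z_j$ for all $j<i$ and both signs $\eta$. We compute the pull on $p_i^\varepsilon$ in units of $t^{r_i^2}$.

Three labeled points are at squared distances $r_i^2+1$, $r_i^2+2$ and $r_i^2+2$, and they contribute $\varepsilon(t-2t^2)$. The other three are at squared distance at least $r_i^2+4\rho_i$, and they contribute $o(1)$.

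For each $j<i$, exactly one block $B\in\mathcal B_j$ contains $i$. By (2), four of the decoys for $B^\varepsilon$ cancel the heads and hubs of stage $j$ exactly. The fifth contributes $-\varepsilon z_jt^{5j}$. By (3), all other decoys contribute $o(1)$, except that the extra decoy contributes $z_{i^*}$ at $p_b^+$.

The remaining points belong to stages $i$ and later. They are at squared distance at least $8\rho_i^2$, so their total weight is $o(1)$.

For $i<b$ the pull is therefore $\varepsilon\pi_i+o(1)$. By Lemmas 3.2 and 3.3, $p_i^\varepsilon$ has spin $\varepsilon z_i$, and the induction continues. At $p_b^+$ the pull is $\pi_b+z_{i^*}+o(1)$, and $\pi_b=0$. So $p_b^+$ has spin $z_{i^*}$, and so does the tail. ∎

## 6 Nearly Matching Upper Bounds

A *piece* is a maximal interval of bandwidths, possibly a single point, on which $f^\sigma$ is constant. We use three standard facts.

- **(F1)** A real combination of $r$ powers $t^a$ that is not identically zero has fewer than $r$ positive zeros. This is Descartes' rule of signs for real exponents.
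- **(F2)** Suppose a graph has $N$ vertices and $f^\sigma$ takes at most $A$ values on some interval. Then it has $O(N^2A^2)$ pieces there. This follows by applying (F1) to each pair of costs.
- **(F3)** If every instance has at most $M$ pieces for each $k\le K$, then the pseudo-dimension $b$ satisfies $2^b\le KbM$. Hence $b=O(\log (2KM))$.

An *orientation* of a set of edges imposes either $f_u\ge f_v$ or $f_v\ge f_u$ on each of its edges $uv$. A *group at $v$* is a clique $Q$ of neighbors of $v$ in which every edge is shorter than every edge from $v$ to $Q$. A single neighbor is a group.

**Lemma 6.1.** *Let a graph with Gaussian weights have $N\ge2$ vertices and degrees at most $\kappa$, where $\kappa\ge1$. Fix an orientation of an edge set $P$. For each $v$, partition the neighbors $u$ with $uv\notin P$ into groups at $v$. Put*

$$\Phi=N\log(\kappa+1)+\sum_v\ \sum_{\text{groups }Q\text{ at }v}\log(|Q|+1).$$

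*Then at most $N^{O(1)}2^{O(\sqrt\Phi)}$ of the labelings $f^\sigma$ respect the orientation.*

The proof is in Appendix A. The lemma charges a group only the logarithm of its size, which is how low dimension will help.

**Theorem 6.2.** *We have $\mathrm{Pdim}(\mathcal H_{n,K})=O(\sqrt{nK})$. For every fixed $D$, we have $\mathrm{Pdim}(\mathcal H^D_{n,K})=O((\sqrt n+K)\log n)$.*

*Proof.* For the first bound, apply Lemma 6.1 with $P=\emptyset$ and singleton groups, so that $\Phi=O(nK)$. Then use (F2) and (F3).

For the second, consider induced subgraphs of mutual $k$-nearest-neighbor graphs in $\mathbb R^D$, with $k\le K$ and any set of labeled vertices. Let $M(N)$ be the largest number of pieces of such a graph with at most $N$ vertices. We show that

$$\log M(N)\le\log M(\lfloor N/2\rfloor)+O(K+\sqrt N\log N). \tag{4}$$

Since $M(1)=1$, summing (4) and applying (F3) proves the theorem.

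**A center.** For $r>0$, join all pairs of vertices at distance less than $r$, and call the components *$r$-clusters*. As $r$ varies, the clusters with more than $N/2$ points are nested. So they share a point $o$.

For $v\ne o$, let $\beta(v)$ be the largest $r$ for which $v$ and $o$ lie in different $r$-clusters. Let $X(v)$ be the $\beta(v)$-cluster of $v$. Then $|X(v)|\le N/2$, every edge leaving $X(v)$ has length at least $\beta(v)$, and $\beta(v)\ge d(v,o)/N$.

**Short edges.** Call an edge *short* if its length is at most $\beta(v)/2$ for some endpoint $v\ne o$. We claim that the bandwidths split into $N^{O(1)}M(\lfloor N/2\rfloor)$ intervals, on each of which $f^\sigma$ respects one orientation of the short edges.

It suffices to treat one short edge $uv$ with both ends unlabeled, and then take a common refinement. Let $w$ be its weight and let $X=X(v)$, which contains $u$. Each edge leaving $X$ has weight at most $w^4$.

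First consider the bandwidths with $w>1/N$. Weights are monotone in $\sigma$, so this range splits into $N^{O(1)}$ intervals on which each weight varies by at most $N^{-4}$. For $\sigma,\sigma'$ in one interval, $c_\sigma(f^{\sigma'})\le c_\sigma(f^\sigma)+N^{-2}$. By (1), these two labelings cannot cut $uv$ in opposite directions.

Now let $w\le1/N$. The total weight leaving $X$ is then less than $w$. Let $\mu$ be the minimum cut value of the subgraph induced on $X$. Let $\mu_{10}$ and $\mu_{01}$ be the values when $(u,v)$ is additionally labeled $(1,0)$ or $(0,1)$. By (F1), the order of $\mu_{10}$ and $\mu_{01}$ is constant on each of $N^{O(1)}M(\lfloor N/2\rfloor)$ intervals.

Suppose $\mu_{10}\ge\mu_{01}$, the other case being symmetric. Then (1) gives $\mu_{10}\ge\mu+w$. Any labeling with $(f_u,f_v)=(1,0)$ is therefore improved by substituting the optimum on $X$. So $f_u^\sigma\le f_v^\sigma$, which proves the claim.

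**Long edges.** Let $Z$ consist of $o$ and all vertices $v$ with an edge longer than $2d(v,o)$. If $Z\neq\{o\}$, take $v\in Z$ farthest from $o$. All of $Z$ lies within $2d(v,o)$ of $v$, so it is strictly closer to $v$ than one of the $k$ nearest neighbors of $v$. Hence $|Z|\le K$. Each of the at most $2^K$ labelings of $Z$ determines an orientation of the edges meeting $Z$ that all its extensions respect.

**The remaining edges.** Let $P$ consist of the short edges and the edges meeting $Z$. Any other edge at $v$ has length between $d(v,o)/(2N)$ and $2d(v,o)$. The far ends of these edges lie in $O(\log N)$ shells $\{u:r<d(u,v)\le2r\}$. Each shell splits into $2^{O(D)}$ parts of diameter at most $r$.

If $u,u'$ are neighbors of $v$ in one part, then $u'$ is closer to $u$ than $v$ is. So $u'$ is among the $k$ nearest neighbors of $u$, and vice versa. The neighbors of $v$ in one part thus form a group, and $\Phi=O(N\log^2N)$.

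On each interval from the claim, Lemma 6.1 leaves $2^{K+O(\sqrt N\log N)}$ values for $f^\sigma$. Now (F2) gives (4). ∎

## 7 Conclusion

Sparse graphs do need fewer instances to tune than complete graphs, but the worst-case saving is at most quadratic. A polynomial separation persists in fixed dimension: in $\mathbb R^7$ the pseudo-dimension is $\Theta(\sqrt n)$ for constant $K\ge3$ and $\Omega(n^{2/3})$ for complete graphs.

For fixed $D$ and $K\gg\sqrt n$, our bounds leave a gap of at most $K^{O(1/D)}\log n$, and we do not know the exact exponent. Our constructions need precisely placed points, and the one in Section 5 uses exponentially different distances. Data in the plane, and the harmonic labeling algorithm, are natural next cases.

## A Proof of Lemma 6.1

Put $q=\lceil\sqrt\Phi\rceil$ and $\ell=\log(\kappa+1)$. We split the bandwidths into $N^{O(1)}2^{O(q)}$ cells. For each cell we build a tree with at most $2^q$ leaves, whose leaves list all the relevant labelings.

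**States.** Sort the edges outside $P$ by increasing length. In a *state*, the edges of $P$ and an initial segment of this list are *resolved*. Each resolved edge carries one or both of the constraints $f_u\ge f_v$ and $f_v\ge f_u$, which we call *arcs*. Some vertices also have prescribed values.

The feasible labelings form a set $\mathcal L$ that is closed under $\wedge$ and $\vee$. The initial state consists of the given labels and the given orientation. We may assume that it is feasible.

A vertex is *free* if its value varies over $\mathcal L$. A *class* is a maximal set of free vertices that agree throughout $\mathcal L$.

Classes are connected. To see this, start from the least element of $\mathcal L$, and raise a free vertex $u$ together with everything that chains of arcs force up. The result lies below every feasible labeling with $f_u=1$, so it is feasible. Thus each classmate of $u$ is reached by a chain of arcs. Every vertex on that chain is squeezed between the two ends, so it belongs to the class.

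A vertex outside a class $C$ that is joined to $C$ by an arc is either *above* or *below* $C$, and cannot be both. On $\mathcal L$,

$$c_\sigma(f)=\text{const}(\sigma)+\sum_Ch_C(\sigma)f_C+\sum_{uv\text{ unresolved}}w(u,v)|f_u-f_v|. \tag{5}$$

Here $h_C$ is the weight of the resolved edges from $C$ to vertices below it, minus the weight of those to vertices above it.

Let $\Gamma(C)$ be the set of vertices outside $C$ joined to $C$ by a resolved edge not in $P$. Call $C$ *small* if $\ell|C|<q$ and $|\Gamma(C)|<q$.

**Cells.** For a small class, the function $h_C$ is determined by three choices:

- the initial segment, for which there are at most $N^2$ options;
- the set $C$, for which there are at most $N(\kappa+1)^{2q/\ell}=N4^q$ options, since a walk of fewer than $2|C|$ steps traces it;
- which vertices of $\Gamma(C)$ are above $C$, for which there are at most $2^q$ options.

Let $\mathcal F$ consist of all these functions and all edge weights, and put $J=5N^4$. Consider the functions $Jg'-jg$ that are not identically zero, for $g,g'\in\mathcal F$ and integers $|j|\le J$. By (F1), their zeros split the bandwidths into $N^{O(1)}2^{O(q)}$ points and open intervals. These are the cells.

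On a cell, each member of $\mathcal F$ has constant sign. Moreover, if $g\ne0$ and $|g'|\le|g|$ at one point of a cell, then $g'/|g|$ varies by at most $1/J$ on that cell.

**The tree.** Fix a cell and a point $\sigma_0$ in it. We expand states so that, for every $\sigma$ in the cell, if $f^\sigma$ is feasible at an internal node then it is feasible at some child.

If some class $C$ is not small, create two children by prescribing $f_C=0$ and $f_C=1$.

Otherwise, consider the functions $h_C$ and the unresolved weights, all of which lie in $\mathcal F$. If none is nonzero at $\sigma_0$, then (5) is constant on $\mathcal L$ throughout the cell. A feasible $f^\sigma$ must then be the least element of $\mathcal L$. We make the node a leaf and list that element.

In the remaining case, let $g$ be the one of these functions with the largest absolute value at $\sigma_0$. Let $E_\sigma$ be (5) without its constant term, divided by $|g(\sigma)|$. It has at most $N^2$ terms, so

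$$|E_\sigma-E_{\sigma_0}|\le\delta:=\frac1{5N^2}\qquad\text{on }\mathcal L .$$

Define the *excess* of $f$ as $E_{\sigma_0}(f)-\min_{\mathcal L}E_{\sigma_0}$. Let $\mathcal N\subseteq\mathcal L$ consist of the labelings of excess at most $2\delta$. It contains every feasible $f^\sigma$ from the cell. By (1), the excess of a meet or a join is at most the sum of the excesses. We create a single child by adding a constraint that holds on all of $\mathcal N$.

*Case 1: the next unresolved edge has weight at least $|g|/N^2$ at $\sigma_0$.* If two members of $\mathcal N$ cut it in opposite directions, (1) would give $4\delta\ge2/N^2$, which is false. So we can resolve the edge with an arc that holds on $\mathcal N$.

*Case 2: otherwise.* The unresolved edges have total weight less than $|g|/2$ at $\sigma_0$, and $g=h_C$ for some class $C$. Assume $h_C(\sigma_0)>0$. The opposite sign is symmetric, with joins in place of meets.

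If $f_C=0$ throughout $\mathcal N$, prescribe this value. If some free vertex below $C$ agrees with $C$ throughout $\mathcal N$, add the reverse arc on a resolved edge joining them.

One of these two must apply. If neither did, a meet of at most $N$ members of $\mathcal N$ would equal 1 on $C$ and 0 on every free vertex below $C$. The non-free vertices below $C$ are 0 as well, because $C$ is free. This meet has excess at most $2\delta N<1/2$. Lowering $C$ to 0 keeps it feasible and decreases $E_{\sigma_0}$ by more than $1/2$, a contradiction.

Each step resolves an edge or shrinks $\mathcal L$, so the tree is finite.

**Counting leaves.** For a group $Q$, let $\lambda(Q)$ be the smaller of $|Q|+1$ and the number of restrictions of $\mathcal L$ to $Q$. Let $F$ be the number of free vertices, and define

$$\Psi=\Big(2^{\ell F}\prod_v\ \prod_{\text{groups }Q\text{ at }v}\lambda(Q)\Big)^{1/q}.$$

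This potential is at least 1 and never increases down the tree. At the root it is at most $2^{\Phi/q}\le2^q$. It remains to show that $\Psi_0+\Psi_1\le\Psi$ whenever we branch on a class $C$, where the subscripts denote the two children.

If $\ell|C|\ge q$, then $\Psi_0,\Psi_1\le\Psi/2$.

Otherwise, choose $q$ vertices $v_1,\dots,v_q\in\Gamma(C)$. Each $v_i$ has a resolved edge $u_iv_i\notin P$ with $u_i\in C$. Let $Q_i$ be the group at $v_i$ that contains $u_i$. All edges of the clique $Q_i$ are shorter than $u_iv_i$, so they are resolved.

The restrictions of $\mathcal L$ to $Q_i$ therefore form a chain, and there are exactly $\lambda(Q_i)$ of them. Branching divides them according to the value of $u_i$, so $\lambda_0(Q_i)+\lambda_1(Q_i)=\lambda(Q_i)$. By the inequality of arithmetic and geometric means,

$$\frac{\Psi_0+\Psi_1}{\Psi}\le\sum_{a\in\{0,1\}}\ \prod_{i=1}^q\Big(\frac{\lambda_a(Q_i)}{\lambda(Q_i)}\Big)^{1/q}\le\frac1q\sum_{i=1}^q\frac{\lambda_0(Q_i)+\lambda_1(Q_i)}{\lambda(Q_i)}=1 .$$

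Each tree thus has at most $2^q$ leaves. Multiplying by the number of cells proves the lemma. ∎
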